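# Feasibility Determination with Adaptively Added Thresholds: Validity and the Exact Price of Multiple Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to decide which simulated systems satisfy probability constraints when each constraint may have many thresholds. Kim, Andradóttir, Kim, and Zhou (2026) guarantee a correct decision with probability $1-\alpha$ when all thresholds are fixed before sampling, and they treat later thresholds heuristically. We give a procedure with the same guarantee over any number of passes, even if the thresholds are chosen after inspecting the data. It stores a fixed number of values per system and constraint. We then compare it with the best valid procedure that knows all thresholds in advance. Its average excess sample size, weighted by the information per observation, is at most $(1+o(1))\log\log\log(1/\alpha)$ as $\alpha\to0$, uniformly in the number and spacing of the thresholds. This rate and its leading constant are optimal, already for two passes. When the thresholds are known in advance, a variant has bounded excess. In contrast, generalized likelihood ratio tests with standard critical values can have excess at least $(\frac12-o(1))\log\log(1/\alpha)$, and the procedure of Kim et al. is not optimal to first order.

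## 1 Introduction

We consider finitely many simulated systems whose performance measures are probabilities, so that every replication produces Bernoulli outputs. For example, a planner comparing ambulance deployments may require the probability of a late arrival to be at most 10%. If many deployments pass, she may inspect the estimates and try 6% and 7%. She needs all of the resulting decisions to be reliable. She would also like to use few more replications than if she had named all three thresholds at the outset.

Feasibility determination belongs to ranking and selection. Andradóttir and Kim (2010) and Batur and Kim (2010) give indifference-zone (IZ) procedures for normal observations with one threshold per constraint. Zhou et al. (2022) allow several thresholds, calling such constraints *subjective*, and Zhou et al. (2024) add thresholds over several passes.

The closest work is Kim et al. (2026), who treat Bernoulli observations with an odds-ratio IZ. Their Theorem 2 shows that their procedure $\mathcal{BRF}$ has probability of correct decision (PCD) at least $1-\alpha$ for the thresholds of the first pass. They propose three heuristics for later passes and make no optimality claim.

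Sequential analysis supplies part of what is missing. A confidence sequence (Robbins, 1970) or a system of repeated confidence intervals (Jennison and Turnbull, 1989) answers data-dependent questions validly. A fixed threshold set defines a test of overlapping hypotheses. First-order optimal methods for such problems are studied by Degenne and Koolen (2019) and by Garivier and Kaufmann (2021), who use a parallel generalized likelihood ratio (GLR) test; see also Degenne and Serré (2026). For fixed hypotheses, bounded-excess optimality goes back to Lorden (1967) and Pollak (1978). Taga et al. (2026) and Mathis and Waudby-Smith (2026) tune sequential inference to a given horizon. To our knowledge, this literature does not determine the cost of learning the thresholds only during the experiment.

Our contributions are the following.

1. We give a multiscale feasibility procedure, $\mathcal{MSF}$, with $\mathrm{PCD}\ge1-\alpha$ for every $\alpha$ and any number of passes with data-dependent thresholds (Theorem 1).
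2. We bound its regret, defined in Section 2.3, by $(1+o(1))\log\log\log(1/\alpha)$ uniformly over threshold sets. A single-pass variant has uniformly bounded regret (Theorem 2).
3. We prove a matching lower bound for every procedure that is valid for data-dependent thresholds (Theorem 3).
4. We show that neither $\mathcal{BRF}$ nor the parallel GLR test attains these bounds (Corollaries 1 and 2).

The first result uses the familiar confidence-sequence argument. The main novelty is the design of the confidence limits and their optimality. We take the running limits from Zhou et al. (2024) and the reduction to two critical thresholds from Zhou et al. (2022) and Kim et al. (2026). We also use Wald's (1945) test, the binomial tails of Clopper and Pearson (1934), and error spending (Lan and DeMets, 1983). Our comparison with an arbitrary competitor is in the spirit of Lorden (1967). Dividing an error probability among scales to obtain a lower bound recalls Farrell (1964) and, for bandits, Chen and Li (2015).

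Section 2 sets up the problem, and Section 3 describes the procedure. Section 4 proves validity, Section 5 proves optimality, and Section 6 concludes. Appendix A shows that the three heuristics of Kim et al. can fall below the nominal confidence level.

## 2 Problem, Notation, and Correct Decision

### 2.1 Problem and Notation

There are $k$ systems and $s$ constraints. Replication $n$ of system $i$ yields $Y_{i\ell n}\in\{0,1\}$ for each constraint $\ell$.

**Assumption 1.** For each $i$, the vectors $(Y_{i1n},\dots,Y_{isn})$, $n\ge1$, are i.i.d., with $\mathbb E[Y_{i\ell n}]=p_{i\ell}\in(0,1)$.

Outputs of one replication may be dependent. Systems may be simulated independently or with common random numbers (CRN).

In each pass, the decision maker submits finitely many thresholds $h\in(0,1)$ for each constraint. The procedure samples and then declares every system feasible or infeasible for each of them. The thresholds of a pass may depend on all earlier observations and decisions. All procedures considered are measurable, may be randomized, and finish each pass almost surely.

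When discussing one system and one constraint, we omit $i$ and $\ell$ and write $S_n=Y_1+\dots+Y_n$ and $\bar Y_n=S_n/n$.

### 2.2 Correct Decision

Each constraint has an odds-ratio IZ parameter $\theta>1$. Put $\lambda=\log\theta$, $\psi(\eta)=\log(1+e^\eta)$, and $\sigma=\psi'$. For a threshold $h$ with log-odds $\eta$, define its *center* $c$ and its IZ endpoints by
$$
c=\frac{\psi(\eta+\lambda)-\psi(\eta-\lambda)}{2\lambda},\qquad q_\pm(c)=\sigma(\eta\pm\lambda).
$$
The map $\eta\mapsto c$ is a smooth bijection from $\mathbb R$ to $(0,1)$ with derivative in $(0,1/4]$, and $q_-(c)<c<q_+(c)$. We identify each threshold with its center and write $\eta(c)$ for the inverse map.

As in Kim et al. (2026), a system is *desirable* for $c$ if $p\le q_-(c)$ and *unacceptable* if $p\ge q_+(c)$. A decision is wrong if it declares a desirable system infeasible or an unacceptable system feasible. The PCD is the probability that no decision in any pass is wrong.

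A procedure is *valid* for given threshold sets if $\mathrm{PCD}\ge1-\alpha$ for all values of the $p_{i\ell}$. It is *adaptively valid* if this holds for every strategy of the decision maker.

Let $\mathrm{kl}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. A direct calculation gives
$$
\mathrm{kl}(x,q_-(c))-\mathrm{kl}(x,q_+(c))=2\lambda(x-c).\tag{1}
$$
Define
$$
G(x,c)=\max\{\mathrm{kl}(x,q_-(c)),\ \mathrm{kl}(x,q_+(c))\},\qquad D(c)=G(c,c)>0 .
$$
By (1), the maximum is attained at $q_-(c)$ when $c\le x$ and at $q_+(c)$ when $c\ge x$.

### 2.3 Regret

The following setting is used only for the efficiency results. Fix nondegenerate compact intervals $J,K\subset(0,1)$, with $J$ in the interior of $K$. The $p_{i\ell}$ are independent and uniform on $J$, and given them the $ks$ output streams are independent. Let $T=(T_1,\dots,T_s)$ list the thresholds of a prescribed sequence of passes. Each $T_\ell$ is an arbitrary nonempty finite subset of $K$ and may depend on $\alpha$.

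If a procedure $\mathcal P$ takes $N_i$ replications of system $i$ in total, its *regret* is
$$
\mathrm{Reg}(\mathcal P,T)=\sup_{\mathcal P'}\max_i\ \mathbb E\big[\bar D_i\,(N_i-N_i')\big],\qquad \bar D_i=\min_\ell D_\ell(p_{i\ell}).
$$
The supremum is over all procedures $\mathcal P'$ that are valid for $T$ and whose sample sizes $N_i'$ have finite means. Such a competitor knows $T$ and $J$ in advance and may sample the systems in any adaptive order. The weight $\bar D_i$ converts replications into units of information and lies between two positive constants.

## 3 Procedure

Section 3.1 presents the multi-pass procedure. Section 3.2 tunes it to thresholds known in advance.

### 3.1 Multi-Pass Procedure

Let $\beta=1-(1-\alpha)^{1/k}$ for independent systems and $\beta=\alpha/k$ otherwise. Set
$$
\gamma=\frac{\beta}{4s},\qquad L=\log\frac1\gamma,\qquad \Lambda=L-\tfrac12\log L,\qquad \tilde H=\frac{L}{2\lambda}.
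$$
Note that $\gamma\le\alpha\le4ks\gamma$ and $e^{-\Lambda}=\gamma\sqrt L$.

We spend the error for threshold $c$ around the time $\Lambda/D(c)$. The best width for this spending depends on the distance to the neighboring thresholds, which is unknown, so we average over widths. Let $\mathcal B=\{1,2,4,\dots,2^{\lceil\log_2L\rceil}\}$ and $R=|\mathcal B|$. With the weights $\omega_c(b)=1/R$, define
$$
a_n(c)=\sum_{b\in\mathcal B}\frac{\omega_c(b)\,b}{2\,(b+m_n(c))\,(b+m_n(c)+1)},\qquad m_n(c)=\Big|n-\frac{\Lambda}{D(c)}\Big|.\tag{2}
$$
On either side of $\Lambda/D(c)$, successive integers are at distances at least $0,1,2,\dots$. Since $\sum_{j\ge0}b/((b+j)(b+j+1))=1$, we have $\sum_na_n(c)\le1$.

Evaluate the binomial tails at the observed $S_n$:
$$
F_n^-(c)=\Pr\{\mathrm{Bin}(n,q_-(c))\ge S_n\},\qquad F_n^+(c)=\Pr\{\mathrm{Bin}(n,q_+(c))\le S_n\}.
$$
With $\sup\emptyset=0$ and $\inf\emptyset=1$, let
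$$
\begin{aligned}
\underline c_n&=\sup\{c\in(0,1): F_n^-(c')\le\gamma a_n(c')\text{ for all }c'\in(0,c]\},\\
\overline c_n&=\inf\{c\in(0,1): F_n^+(c')\le\gamma a_n(c')\text{ for all }c'\in[c,1)\}.
\end{aligned}
$$
Starting from $v_0^{\rm LB}=0$ and $v_0^{\rm UB}=1$, update
$$
v_n^{\rm LB}=\max\Big\{v_{n-1}^{\rm LB},\ \underline c_n,\ \bar Y_n-\frac{\tilde H}{n}\Big\},\qquad
v_n^{\rm UB}=\min\Big\{v_{n-1}^{\rm UB},\ \overline c_n,\ \bar Y_n+\frac{\tilde H}{n}\Big\}.\tag{3}
$$

**Algorithm 1: Procedure $\mathcal{MSF}$**

- **[Setup]** Choose $\alpha$ and $\theta_1,\dots,\theta_s$. For all $i$ and $\ell$, set $r_i=S_{i\ell}=v_{i\ell}^{\rm LB}=0$ and $v_{i\ell}^{\rm UB}=1$. Keep these values between passes. In each pass, run the next two steps for each system $i$.
- **[Feasibility Check]** For each undecided threshold $c$ of each constraint $\ell$, declare the system infeasible if $c\le v^{\rm LB}_{i\ell}$. Otherwise, declare it feasible if $c\ge v^{\rm UB}_{i\ell}$.
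- **[Stopping Condition]** If no threshold is undecided, move to the next system. Otherwise, take one replication, increment $r_i$, update $S_{i\ell}$ and the limits (3) for every $\ell$, and repeat the feasibility check.

Each pass ends almost surely, because the random walk $S_n-nc$ eventually leaves $(-\tilde H,\tilde H)$. The limits are monotone and do not depend on the submitted thresholds. The total sample size is therefore
$$
N_i=\max_\ell N_{i\ell},\qquad N_{i\ell}=\min\{n: T_\ell\cap(v_{i\ell n}^{\rm LB},v_{i\ell n}^{\rm UB})=\emptyset\},\tag{4}
$$
however $T$ is divided into passes.

**Remark 1.** The terms involving $\tilde H$ form a family of Wald tests and are intended for moderate $\alpha$. By Wald's identity, a threshold $c\ne p$ needs at most $(\tilde H+1)/|p-c|$ observations on average. The half-width $\tilde H$ is about half of the half-width $H$ used by $\mathcal{BRF}$. In the inventory example of Kim et al. ($k=77$, $s=2$, $\alpha=0.05$, $\theta=1.5$), we get $\tilde H\approx11.6$ and $H=22$.

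### 3.2 Single-Pass Procedure

Suppose the threshold set $T$ of a constraint is known. It cuts $[0,1]$ into closed intervals, which we call *cells*. For a cell $I$, let $b_I$ be the least $b\in\mathcal B$ with $b\ge L|I|$. Then $b_I\le2\max\{1,L|I|\}$.

Procedure $\mathcal{MSF}_T$ is Algorithm 1 with the weights in (2) replaced by
$$
\omega_c(b)=\frac18\Big[\mathbf 1\{b=1\}+\sum_{I:\ L|I|>1,\ b_I=b}\big(1+L\,\mathrm{dist}(c,\partial I)\big)^{-2}\Big].\tag{5}
$$
The left endpoints of cells longer than $1/L$ are $1/L$-separated, as are their right endpoints. Hence $\sum_b\omega_c(b)\le(1+4\sum_{j\ge1}j^{-2})/8<1$, and again $\sum_na_n(c)\le1$.

Both choices of weights are continuous in $c$ and satisfy
$$
\omega_{c'}(b)\ge\omega_c(b)\,(1+L|c-c'|)^{-2}.\tag{6}
$$

## 4 Statistical Validity

The results of this section hold for every $\alpha\in(0,1)$ under Assumption 1.

### 4.1 Single System

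Define $c^D$ and $c^U$ by $q_-(c^D)=p=q_+(c^U)$. The system is desirable exactly when $c\ge c^D$ and unacceptable exactly when $c\le c^U$.

**Lemma 1.** *For either choice of weights, with probability at least $1-4\gamma$ we have $v_n^{\rm LB}<c^D$ and $v_n^{\rm UB}>c^U$ for all $n$.*

*Proof.* If $\underline c_n\ge c^D$, then continuity gives $F_n^-(c^D)\le\gamma a_n(c^D)$. Since $F_n^-(c^D)$ is a tail probability under the true distribution of $S_n$, this event has probability at most $\gamma a_n(c^D)$. These probabilities sum to at most $\gamma$.

If $\bar Y_n-\tilde H/n\ge c^D$, then $\exp\{2\lambda(S_n-nc^D)\}\ge1/\gamma$. By (1), the left side is the likelihood ratio of $q_+(c^D)$ to $p$, a nonnegative martingale starting at 1. By Ville's inequality, the probability that it ever reaches $1/\gamma$ is at most $\gamma$.

The upper limit is handled symmetrically. $\square$

### 4.2 Multiple Systems

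**Theorem 1.** *Procedure $\mathcal{MSF}$ is adaptively valid: it guarantees $\mathrm{PCD}\ge1-\alpha$ over any finite or infinite sequence of passes with data-dependent thresholds. Procedure $\mathcal{MSF}_T$ is valid for $T$.*

*Proof.* Let $V_i$ be the event that the conclusion of Lemma 1 holds for all $s$ constraints of system $i$. Then $\Pr(V_i)\ge1-\beta$.

On $V_i$, an infeasible decision implies $c<c^D$, and a feasible decision implies $c>c^U$. Thus no decision about system $i$ is wrong, however the thresholds were chosen, and $\mathrm{PCD}\ge\Pr(\cap_iV_i)$.

The event $V_i$ depends only on the output sequence of system $i$. For independent systems, $\Pr(\cap_iV_i)\ge(1-\beta)^k=1-\alpha$. Otherwise, $\Pr(\cap_iV_i)\ge1-k\beta=1-\alpha$. $\square$

## 5 Optimality

We now work in the setting of Section 2.3 with $\alpha$ sufficiently small. The positive constants $C$ and $\kappa$ may change from line to line, while numbered constants are fixed. All constants, and the required smallness of $\alpha$, depend only on $k,s,J,K$, and the $\theta_\ell$. In particular, they never depend on $T$.

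The lemmas concern one stream, with threshold set $T$ and sample size $N=N_{i\ell}$ from (4). Let $I(x)$ be the leftmost cell containing $x$, and define
$$
G_T(x)=\min_{c\in T}G(x,c),\qquad \Psi_n=nG_T(\bar Y_n)-\Lambda-\log b_{I(\bar Y_n)} .
$$
Let $g_0=\log R$ for $\mathcal{MSF}$ and $g_0=0$ for $\mathcal{MSF}_T$.

Section 5.1 shows that our procedures stop once $\Psi_n$ slightly exceeds $g_0$. Section 5.2 shows that a valid procedure rarely stops while $\Psi_n$ is far below zero. Section 5.3 shows that adaptive validity raises this level to about $\log\log L$ for some grid of thresholds.

Put $A=2/\min_KD$. Fix $\varepsilon>0$ such that $\varepsilon\max_{K\times K}G\le1/2$ and such that the one-observation likelihood ratio of any $p\in J$ to any $q_\pm(c)$, $c\in K$, is at most $e^{1/(2\varepsilon)}$. Let
$$
\mathcal E=\{|\bar Y_n-p|\le L^{-1/3}\text{ for all }n\ge\varepsilon L\}.
$$
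Hoeffding's inequality, $\Pr_p(|S_n-np|\ge t)\le2e^{-2t^2/n}$, gives $\Pr_p(\mathcal E^c)\le C/L$. On $\mathcal E$, we have $\bar Y_n\in K$ for all $n\ge\varepsilon L$.

### 5.1 Stopping Time of $\mathcal{MSF}$ and $\mathcal{MSF}_T$

As a maximum of two smooth functions, $G$ is Lipschitz on $K\times K$. Hence $D$ and $G_T$ are Lipschitz on $K$, uniformly in $T$.

**Lemma 2.** *Let $x\in K$ and $c,c'\in(0,1)$.*

*(a) If $c$ lies between $x$ and $c'$, then $G(x,c')\ge G(x,c)+\kappa|\eta(c')-\eta(c)|$. In particular, $G(x,c')\ge D(x)$.*

*(b) $|\log D(c')-\log D(c)|\le|\eta(c')-\eta(c)|$.*

*(c) If $\bar Y_n=x$ and $c\le x$, then $F_n^-(c)\le Cn^{-1/2}e^{-nG(x,c)}$. The same bound holds for $F_n^+(c)$ if $c\ge x$.*

*Proof.* (a) For $c\le x$, the derivative of $G(x,c)$ with respect to $\eta(c)$ is $q_-(c)-x\le q_-(x)-x\le-\kappa$. The case $c\ge x$ is symmetric.

(b) With $\eta=\eta(c)$, we have $D(c)=\max_t\{\psi(\eta-\lambda)+c(t-\eta+\lambda)-\psi(t)\}$. This is the largest gap between $\psi$ and its chord over $[\eta-\lambda,\eta+\lambda]$. The gap at $\eta+u$ is an integral of $\psi''(\eta+\cdot)$ against a nonnegative kernel that depends only on $u$ and $\lambda$. The claim follows because $|(\log\psi'')'|=|1-2\sigma|\le1$.

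(c) Let $q=q_-(c)\le x-\kappa$. Consecutive terms of the binomial tail have ratio at most $q(1-x)/(x(1-q))\le1-\kappa$. By Stirling's formula, the first term is at most $Cn^{-1/2}e^{-n\,\mathrm{kl}(x,q)}$. Summing the geometric series gives the bound. The other tail is symmetric. $\square$

**Lemma 3.** *Let $n\ge\varepsilon L$, $x=\bar Y_n\in K$, $c\in K$, and $b\in\mathcal B$ with $\omega_c(b)>0$. Put*
$$
\phi=nG(x,c)-\Lambda-\log b,\qquad y=\log\frac1{\omega_c(b)}+2\log\Big(1+\frac{n|x-c|}{b}\Big).
$$
*There is a constant $C_0$ such that $\phi\ge y+2\log(1+y)+C_0$ implies $c\notin(v_n^{\rm LB},v_n^{\rm UB})$.*

*Proof.* We treat $c\le x$; the other case is symmetric. Since $|G(x,c)-D(c)|\le C|x-c|$, we have $m_n(c)\le C(\phi+\log b+n|x-c|)$. Therefore
$$
b+m_n(c)+1\le Cb\,(1+\phi)\,(1+n|x-c|/b).
$$
Take any $c'\in(0,c]$ and let $\Delta=\eta(c)-\eta(c')\ge c-c'$. Lemma 2(b) gives $|m_n(c')-m_n(c)|\le CL\Delta e^\Delta$. Keeping only the term $b$ in (2) and using (6), we obtain
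$$
a_n(c')\ge\kappa\,b^{-1}e^{-y}(1+\phi)^{-2}(1+L\Delta)^{-4}e^{-2\Delta}.
$$
Lemma 2(a), Lemma 2(c), and $e^{-\Lambda}=\gamma\sqrt L$ give
$$
F_n^-(c')\le C\gamma\,b^{-1}e^{-\phi}e^{-\kappa L\Delta}.
$$
For large $L$, the factor $(1+L\Delta)^4e^{2\Delta-\kappa L\Delta}$ is bounded by a constant. Thus
$$
\frac{F_n^-(c')}{\gamma a_n(c')}\le Ce^{y-\phi}(1+\phi)^2\le Ce^{-C_0}(3+C_0)^2 .
$$
The last step uses the hypothesis and the fact that $e^{-\phi}(1+\phi)^2$ decreases for $\phi\ge1$. For large $C_0$ the ratio is at most 1 for all $c'\le c$, so $c\le\underline c_n\le v_n^{\rm LB}$. $\square$

If $n\ge AL$ and $\bar Y_n\in K$, Lemma 3 applies to every $c\in K$ with $b=1$, because then $\phi\ge\kappa n$ and $y\le\log(8R)+2\log(1+n)$. So for $p\in J$ and $n\ge AL$, we have $\Pr_p(N>n)\le\Pr_p(\bar Y_n\notin K)\le2e^{-\kappa n}$. Consequently,
$$
\mathbb E_p\big[N\,\mathbf 1\{N>2AL\}\big]\le C.\tag{7}
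$$

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $\varepsilon L\le r\le n\le2AL$, $m=n-r$, and $\bar Y_r,\bar Y_n\in K$. Then $N\le n$ whenever*
$$
\Psi_r+mD(\bar Y_r)-C_1n|\bar Y_n-\bar Y_r|\ \ge\ g_0+2\log(1+g_0)+6\log(1+m)+C_1.\tag{8}
$$

*Proof.* Let $I=I(\bar Y_r)$ and $b=b_I$, and fix $c\in T$. Some endpoint $e\in T$ of $I$ lies between $\bar Y_r$ and $c$, possibly with equality. Put $\Delta=|c-e|$. We check the hypothesis of Lemma 3 at time $n$.

By Lemma 2(a), $G(\bar Y_r,c)$ is at least $G_T(\bar Y_r)+\kappa\Delta$ and at least $D(\bar Y_r)$. With the Lipschitz property of $G$, this gives
$$
\phi\ge\Psi_r+\kappa L\Delta+mD(\bar Y_r)-Cn|\bar Y_n-\bar Y_r|.
$$
Next, $n|\bar Y_n-\bar Y_r|=|S_n-S_r-m\bar Y_r|\le m$ and $n|\bar Y_r-e|\le2Ab$. Hence
$$
1+n|\bar Y_n-c|/b\le C(1+m)(1+L\Delta).
$$
Both choices of weights satisfy $\omega_c(b)\ge\frac18e^{-g_0}(1+L\Delta)^{-2}$. For (5), use the term of $I$ if $L|I|>1$ and the indicator otherwise.

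It follows that $y\le g_0+w$, where $w=2\log(1+m)+4\log(1+L\Delta)+C$. Therefore
$$
y+2\log(1+y)\le g_0+2\log(1+g_0)+3w .
$$
Since $12\log(1+L\Delta)\le\kappa L\Delta+C$, condition (8) with $C_1$ large implies the hypothesis of Lemma 3 for every $c\in T$. $\square$

### 5.2 Comparison with an Arbitrary Valid Procedure

A *test for $T$* consists of an almost surely finite stopping time $\nu$ and decisions for all $c\in T$ based on the history at time $\nu$. Its probability of any wrong decision must be at most $\alpha$ for every $p\in(0,1)$. The history may include an auxiliary random element that is independent of the stream and whose law does not depend on $p$.

Let $p$ have distribution $\pi$. We allow $\pi$ to be uniform on $J$, in which case we set $\rho=1$, or a point mass in $J$, in which case we set $\rho=\sqrt L$. Write $f_n(q)=q^{S_n}(1-q)^{n-S_n}$ and $\bar f_n=\int f_n\,d\pi$.

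For $c\in T$, let $W(c)=f_\nu(q)/\bar f_\nu$, where $q=q_-(c)$ if the decision for $c$ is infeasible and $q=q_+(c)$ if it is feasible. For any event $B$ determined at time $\nu$, a change of measure gives
$$
\mathbb E_\pi[\mathbf 1_BW(c)]=\Pr\nolimits_{q_-(c)}(B,\text{ wrong for }c)+\Pr\nolimits_{q_+(c)}(B,\text{ wrong for }c).\tag{9}
$$
Moreover,
$$
\frac{f_n(q)}{\bar f_n}=\frac{e^{-n\,\mathrm{kl}(\bar Y_n,q)}}{\int e^{-n\,\mathrm{kl}(\bar Y_n,p)}\,\pi(dp)}.
$$
The denominator is at most 1. For uniform $\pi$, Pinsker's inequality $\mathrm{kl}(x,p)\ge2(x-p)^2$ bounds it by $Cn^{-1/2}$. Thus
$$
W(c)\ge\kappa\rho^{-1}\sqrt L\,e^{-\nu G(\bar Y_\nu,c)}\qquad\text{on }\{\nu\ge\varepsilon L\}.\tag{10}
$$

**Lemma 5.** *Every test for $T$ satisfies $\Pr_\pi(\nu<\varepsilon L)\le Ce^{-L/2}$ and, for $t\ge0$,*
$$
\Pr\nolimits_\pi\big(\varepsilon L\le\nu\le2AL,\ \bar Y_\nu\in K,\ \Psi_\nu\le-t\big)\le C\rho\,e^{-t}.
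$$

*Proof.* Fix $c\in T$. Each possible decision for $c$ is wrong under one of $q_\pm(c)$. Before time $\varepsilon L$, the likelihood ratio of $p$ to either value is at most $e^{L/2}$. So $\Pr_p(\nu<\varepsilon L)\le2\alpha e^{L/2}\le Ce^{-L/2}$.

For the second claim, let
$$
Q=\sum_{\text{cells }I}|I|\sum_{e\in\partial I\cap T}W(e).
$$
By (9), $\mathbb E_\pi Q\le4\alpha$.

On the event in the statement, put $x=\bar Y_\nu$ and $b=b_{I(x)}$. By Lemma 2(a), $G_T(x)=G(x,c^*)$ for an endpoint $c^*\in T$ of $I(x)$. Consider the cells with an endpoint $e\in T\cap[c^*,c^*+1/L]$. They include $I(x)$ and cover $[c^*,c^*+1/L]$, so their total length is at least $b/(2L)$. Each such $e$ satisfies $\nu G(x,e)\le\nu G_T(x)+C$. Hence (10) gives
$$
Q\ge\kappa\rho^{-1}bL^{-1/2}e^{-\nu G_T(x)}=\kappa\rho^{-1}\gamma\,e^{-\Psi_\nu}.
$$
Markov's inequality and $\alpha\le C\gamma$ finish the proof. $\square$

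**Lemma 6.** *Let $g=g_0+\log\rho$. Every test for $T$, run on the same observations as our procedure, satisfies*
$$
\mathbb E_\pi\big[(D(p)(N-\nu)-g)^+\big]\le C\sqrt{1+g}.
$$

*Proof.* Let $\mathcal E'=\mathcal E\cap\{\nu\ge\varepsilon L,\ N\le2AL\}$. By (7), Lemma 5, and $\Pr(\mathcal E^c)\le C/L$, the complement of $\mathcal E'$ contributes at most $C$ to the expectation.

Let $z\ge C_2\sqrt{1+g}$, with $C_2$ to be chosen. Put $m=\lceil(g+z)/D(p)\rceil$, $n=\nu+m$, and $\xi=|S_n-S_\nu-mp|$. On $\mathcal E'$,
$$
n|\bar Y_n-\bar Y_\nu|\le\xi+mL^{-1/3},\qquad D(\bar Y_\nu)\ge D(p)-CL^{-1/3}.
$$
If also $N>n$, then (8) must fail for $r=\nu$. Therefore
$$
\Psi_\nu+\log\rho+z-C_1\xi<2\log(1+g_0)+6\log(1+m)+CmL^{-1/3}+C_1 .
$$
Since $m\le C(g+z)$ and $g\le\log L$, the right side is at most $z/2$ when $C_2$ and $L$ are large. So either $\Psi_\nu\le-\log\rho-z/4$ or $\xi\ge z/(4C_1)$.

Apply Lemma 5 to the first event. Apply Hoeffding's inequality to the second, conditionally on $p$ and the history at time $\nu$. We obtain
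$$
\Pr\nolimits_\pi\big(\mathcal E',\ D(p)(N-\nu-1)>g+z\big)\le Ce^{-z/4}+2e^{-\kappa z^2/(g+z)}.
$$
Integrating over $z\ge C_2\sqrt{1+g}$, and bounding the probability by 1 for smaller $z$, proves the lemma. $\square$

Write $L_3=\log\log\log(1/\alpha)$.

**Theorem 2.** *In the setting of Section 2.3, for every $T$, every competitor valid for $T$, and every system $i$,*
$$
\mathbb E\big[\bar D_i(N_i-N_i')^+\big]\le
\begin{cases}
L_3+C\sqrt{L_3}&\text{for }\mathcal{MSF},\text{ however }T\text{ is divided into passes},\\
C&\text{for }\mathcal{MSF}_T.
\end{cases}
$$
*In particular, these bounds hold for the regret. If the $p_{i\ell}$ are instead fixed points of $J$, then for both procedures the left side is at most $(\frac12+o(1))\log\log(1/\alpha)$, even for a competitor tailored to those points.*

*Proof.* Fix $i$ and $\ell$. Regard the other parameters, the other output streams, and the competitor's random numbers as one auxiliary element. Then $N_i'$ and the competitor's decisions for $(i,\ell)$ form a test for $T_\ell$. By (4),
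$$
\bar D_i(N_i-N_i')^+\le g+\sum_{\ell=1}^s\big(D_\ell(p_{i\ell})(N_{i\ell}-N_i')-g\big)^+ .
$$
Apply Lemma 6, noting that $\log R=L_3+O(1)$. We have $\log\rho=0$ for uniform parameters and $\log\rho=\frac12\log L$ for fixed ones. $\square$

### 5.3 The Price of Multiple Passes

From now on, $k=s=1$ and $\pi$ is uniform on $J$. Let $c_0=\min K$ and
$$
T(\delta,u)=\{c_0\}\cup\big((u+\delta\mathbb Z)\cap K\big).
$$
The next lemma converts a large terminal value of $\Psi$ into regret.

**Lemma 7.** *Let $T=T(\delta,u)$ with $0<\delta\le L^{-1/8}$, and let $N^\circ$ be the sample size of $\mathcal{MSF}_T$. For every test for $T$ and every $g\in[1,\log L]$,*
$$
\mathbb E_\pi[D(p)(\nu-N^\circ)]\ge g-Cg^{2/3}-g\Pr\nolimits_\pi\big(\mathcal E,\ \nu\ge\varepsilon L,\ \Psi_\nu\le g-2g^{2/3}\big).
$$

*Proof.* By Lemma 6, the negative part of $D(p)(\nu-N^\circ)$ has expectation at most $C$. We may therefore assume that $g$ exceeds a large constant, and it suffices to bound the positive part from below.

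On $\mathcal E$, every $\bar Y_n$ with $n\ge\varepsilon L$ lies in a cell of length $\delta$. So $b_{I(\bar Y_n)}$ is constant and $G_T(\bar Y_n)\le D(p)+CL^{-1/8}$. Since $G_T$ is Lipschitz, for $n\ge r\ge\varepsilon L$ we have
$$
\Psi_n-\Psi_r\le(n-r)\big(D(p)+CL^{-1/8}\big)+C|S_n-S_r-(n-r)p|.\tag{11}
$$

Let $\tau$ be the first $n\ge\varepsilon L$ with $\Psi_n\ge C_1$, truncated at $\lfloor2AL\rfloor$. On $\mathcal E$, the choices of $\varepsilon$ and $A$ give $\Psi_{\lceil\varepsilon L\rceil}<0$ and $\Psi_{\lfloor2AL\rfloor}\ge C_1$. Hence $C_1\le\Psi_\tau\le C$ by (11), and $N^\circ\le\tau$ by Lemma 4 with $r=n=\tau$.

Put $m=\lfloor(g-4g^{2/3})/D(p)\rfloor$ and take $r=\tau$ in (11). By Kolmogorov's maximal inequality, the last term of (11) is at most $g^{2/3}$ for all $n\in[\tau,\tau+m]$, except with probability $Cg^{-1/3}$. Outside this exception, on $\mathcal E$,
$$
\Psi_n\le g-3g^{2/3}+C\le g-2g^{2/3}\qquad\text{for }\varepsilon L\le n\le\tau+m.
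$$
If in addition $\nu\ge\varepsilon L$ and $\Psi_\nu>g-2g^{2/3}$, then $\nu\ge\tau+m+1$, so $D(p)(\nu-N^\circ)\ge g-4g^{2/3}$. The claim follows because $\Pr(\mathcal E^c)+\Pr(\nu<\varepsilon L)\le C/L$. $\square$

**Theorem 3.** *Let $k=s=1$. For every adaptively valid procedure $\mathcal P$, there is a prescribed sequence of two passes, with threshold set $T\subset K$, such that*
$$
\mathrm{Reg}(\mathcal P,T)\ge L_3-CL_3^{2/3}.
$$
*Consequently, with the supremum taken over all prescribed sequences of passes,*
$$
\inf_{\mathcal P\text{ adaptively valid}}\ \sup_T\ \mathrm{Reg}(\mathcal P,T)=(1+o(1))\log\log\log(1/\alpha)\qquad\text{as }\alpha\to0,
$$
*and $\mathcal{MSF}$ attains this rate and constant.*

*Proof.* Put $g=L_3$, $M=\lfloor\log L/(8\log g)\rfloor$, and $\delta_j=L^{-1/8}g^{-j}$. For small $\alpha$,
$$
\delta_{M+1}>L^{-1/3},\qquad\log M\ge g-g^{2/3}.
$$
In *run $(j,u)$*, the first pass submits $c_0$ and the second submits $(u+\delta_j\mathbb Z)\cap K$. This run is a test for $T(\delta_j,u)$, and we write $W_{j,u}$ for its likelihood ratios. All runs share the first pass. Its length $\nu_1$ satisfies $\Pr_\pi(\nu_1<\varepsilon L)\le Ce^{-L/2}$ by Lemma 5.

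*Step 1: the scales share one error budget.* Let $X=\bar Y_{\lceil\varepsilon L\rceil}$. For $c\in K$ and $1\le j\le M$, define
$$
B_j(c)=\{\nu_1\ge\varepsilon L,\ \delta_{j+1}<|X-c|\le\delta_j\}.
$$
For fixed $c$, these events are disjoint and are known after the first pass. Consider the decision maker who submits $(c+\delta_j\mathbb Z)\cap K$ when $B_j(c)$ occurs, and who stops if none of these events occurs. On $B_j(c)$, her experiment coincides with run $(j,c)$. Adaptive validity under $q_-(c)$ and $q_+(c)$, together with (9), gives
$$
\sum_{j=1}^M\mathbb E_\pi\big[\mathbf 1_{B_j(c)}W_{j,c}(c)\big]\le2\alpha.\tag{12}
$$
Now draw $j$ uniformly from $\{1,\dots,M\}$ and then $u$ uniformly from $[0,\delta_j)$, independently of everything else. Set
$$
Q=\delta_j\sum_{c\in(u+\delta_j\mathbb Z)\cap K}\mathbf 1_{B_j(c)}W_{j,u}(c).
$$
Run $(j,c)$ depends on $c$ only modulo $\delta_j$. Integrating (12) over $c\in K$ therefore gives $\mathbb EQ\le2\alpha/M$.

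*Step 2: a typical run stops late.* Let $\nu$ be the total length of run $(j,u)$. Suppose that $\mathcal E$ holds, that $\nu_1\ge\varepsilon L$, and that $p$ is farther than $2\delta_{j+1}$ from $u+\delta_j\mathbb Z$. These conditions hold except with probability $4/g+C/L$.

Under them, $X$ and $\bar Y_\nu$ lie in the same cell as $p$, and $B_j(c)$ holds for both endpoints $c$ of that cell. One of these endpoints attains $G_T(\bar Y_\nu)$. Using (10) and $b_{I(\bar Y_\nu)}\le2L\delta_j$, we get
$$
Q\ge\kappa\delta_j\sqrt L\,e^{-\nu G_T(\bar Y_\nu)}\ge\kappa\gamma\,e^{-\Psi_\nu}.
$$
By Markov's inequality,
$$
\Pr\big(\mathcal E,\ \nu\ge\varepsilon L,\ \Psi_\nu\le g-2g^{2/3}\big)\le\frac Cg+\frac{Ce^{g-2g^{2/3}}}{M}\le\frac Cg .
$$
This probability is an average over $(j,u)$, so the same bound holds for some fixed pair. Lemma 7 gives the lower bound for that run. Theorem 2 gives the matching upper bound. $\square$

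### 5.4 Comparison with Existing Procedures

Any set of decisions is wrong under one of $q_\pm(c)$ for each $c\in T$. A parallel GLR test stops only when the log-likelihood ratio against every value of $p$ that would make it wrong exceeds a critical value. If that value is at least $\log(1/\alpha)$, as in Garivier and Kaufmann (2021), then
$$
\nu\,G_T(\bar Y_\nu)\ge\log(1/\alpha).\tag{13}
$$
The same holds for a rule that requires the current mixture likelihood ratios against those values to reach $1/\alpha$, since a mixture likelihood is at most the maximum likelihood.

**Corollary 1.** *For $T=T(1/L,0)$, every test satisfying (13) has regret at least $(\frac12-o(1))\log\log(1/\alpha)$.*

*Proof.* On $\mathcal E\cap\{\nu\ge\varepsilon L\}$ we have $b_{I(\bar Y_\nu)}=1$. Since $\alpha=4\gamma$, (13) gives $\Psi_\nu\ge\frac12\log L-\log4$. Apply Lemma 7 with $g=\frac12\log L$. $\square$

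Procedure $\mathcal{BRF}$ generates independent uniform variables $U_n$. For a threshold $h$ on the original scale, it follows the walk $\sum_n(Y_n-\mathbf 1\{U_n\le h\})$ until it reaches $-H$ (feasible) or $H$ (infeasible). Here $H$ is the least integer with $1/(1+\theta^H)\le\alpha/2$, with $\alpha$ in place of $\alpha/2$ if there is only one threshold.

**Corollary 2.** *Fix $T$ and $p\in J$. Let $d$ be the distance from $p$ to the nearest threshold $h$ on the original scale. Then*
$$
\liminf_{\alpha\to0}\frac{\mathbb E_pN_{\mathcal{BRF}}}{\mathbb E_pN_{\mathcal{MSF}}}\ge\frac{G_T(p)}{\lambda d}>1 .
$$
*If $d=0$, the ratio of expectations is at least $\kappa\log(1/\alpha)$.*

*Proof.* On $\mathcal E$, Lemma 4 applies with $r=n=\lceil L/G_T(p)+L^{3/4}\rceil$. With (7), this gives $\mathbb E_pN_{\mathcal{MSF}}\le(1+o(1))L/G_T(p)$.

By the gambler's ruin formula (Kim et al., 2026, Section 5.1), the walk for $h\ne p$ has mean duration
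$$
\frac{H}{|p-h|}\tanh\Big(\frac H2\Big|\log\frac{p(1-h)}{(1-p)h}\Big|\Big).
$$
For $h=p$ the mean is $H^2/(2p(1-p))$. Since $H\sim L/\lambda$, taking the nearest threshold gives the bounds on the ratio.

Finally, if $h$ has center $c$, then
$$
\mathrm{kl}(p,q_\mp(c))=\mathrm{kl}(p,h)+\mathrm{kl}(h,q_\mp(c))\pm\lambda(p-h).
$$
Hence $G(p,c)>\lambda|p-h|$ for every threshold, and so $G_T(p)>\lambda d$. $\square$

## 6 Conclusion

The correct-decision guarantee of Kim et al. (2026) can be obtained for arbitrarily many passes with data-dependent thresholds, without storing past observations. This freedom has an exact asymptotic cost. The best worst-case regret is bounded when the thresholds are known in advance, and it is $(1+o(1))\log\log\log(1/\alpha)$ when they may be chosen from the data.

Validity holds at every confidence level, with dependent constraints and with CRN. The optimality results assume independent output streams and hold as $\alpha\to0$ with $k$, $s$, the IZ parameters, and the intervals $J$ and $K$ fixed. We have not optimized the constants or run experiments, and we do not claim that $\mathcal{MSF}$ outperforms $\mathcal{BRF}$ at every fixed $\alpha$.

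## References

Andradóttir, S. and Kim, S.-H. (2010). Fully sequential procedures for comparing constrained systems via simulation. *Naval Research Logistics* 57.

Batur, D. and Kim, S.-H. (2010). Finding feasible systems in the presence of constraints on multiple performance measures. *ACM Transactions on Modeling and Computer Simulation* 20.

Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.

Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26.

Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS* 32.

Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.

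Garivier, A. and Kaufmann, E. (2021). Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. *Sequential Analysis* 40; arXiv:1905.03495.

Jennison, C. and Turnbull, B. W. (1989). Interim analyses: the repeated confidence interval approach. *Journal of the Royal Statistical Society B* 51.

Kim, T., Andradóttir, S., Kim, S.-H., and Zhou, Y. (2026). Feasibility determination for subjective probability constraints. arXiv:2605.27237.

Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. *Biometrika* 70.

Lorden, G. (1967). Integrated risk of asymptotically Bayes sequential tests. *Annals of Mathematical Statistics* 38.

Mathis, C. and Waudby-Smith, I. (2026). Confidence horizons. arXiv:2608.03889.

Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. *Annals of Statistics* 6.

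Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.

Taga, E. O., Oymak, S., and Shekhar, S. (2026). Learning to bet for horizon-aware anytime-valid testing. arXiv:2603.19551.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16.

Zhou, Y., Andradóttir, S., Kim, S.-H., and Park, C. (2022). Finding feasible systems for subjective constraints using recycled observations. *INFORMS Journal on Computing* 34.

Zhou, Y., et al. (2024). Pruning inferior systems using subjective constraints with sequentially added thresholds. *Sequential Analysis* 43.

## Appendix A: The Earlier Heuristics Can Miss the Nominal Level

During the first pass, Kim et al. record $V^{\rm LB}=\max_n(\bar Y_n-H/n)$ and $V^{\rm UB}=\min_n(\bar Y_n+H/n)$. For a new threshold $h'$, their heuristics $\mathcal{MPB}_N$ and $\mathcal{MPB}_{BN}$ immediately declare feasibility if $V^{\rm UB}\le h'$ and $V^{\rm LB}<h'$. The heuristic $\mathcal{MPB}_B$ does the same, with $h'$ replaced by the fraction of first-pass variables $U_n$ that are at most $h'$.

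**Proposition 1.** *Let $k=s=1$ and $\alpha=2/(1+\theta^H)$ for an integer $H\ge1$. For every $p\in(0,1)$, there are two prescribed passes for which all three heuristics have $\mathrm{PCD}<1-\alpha$.*

*Proof.* Let the first-pass thresholds $h_1<h_2$ have log-odds $\log\frac p{1-p}\mp\lambda$. By the gambler's ruin formula, each decision is wrong with probability $1/(1+\theta^H)$. The walk for $h_2$ never exceeds the walk for $h_1$, so the two errors are disjoint. The first pass thus errs with probability exactly $\alpha$.

Let the second pass submit some $h'<h_1$, for which the system is unacceptable. Consider sample paths made of four consecutive blocks:

1. $m_1$ steps with $Y_n=0$ and $U_n>h_2$;
2. $m_2$ steps with $Y_n=1$ and $U_n<h'$;
3. $H$ steps with $Y_n=1$ and $h_1<U_n<h_2$;
4. $H$ steps with $Y_n=0$ and $U_n<h'$.

Such paths have positive probability. On them, the first pass ends after the fourth block with both decisions correct, $V^{\rm UB}\le H/m_1$, and $V^{\rm LB}=m_2/(m_1+m_2+H)$.

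If $m_2=0$ and $m_1\ge H/h'$, then $\mathcal{MPB}_N$ and $\mathcal{MPB}_{BN}$ wrongly declare feasibility for $h'$. If $m_1=m_2=2H$, the fraction used by $\mathcal{MPB}_B$ is $1/2$, while $V^{\rm UB}\le1/2$ and $V^{\rm LB}=2/5$, so it makes the same error. In each case the total error probability exceeds $\alpha$. $\square$

The excess exhibited here may be extremely small, which is consistent with the experiments of Kim et al.
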